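# H − 1 Deployments Suffice for Model-Free Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-free reinforcement learning when the data-collection policy can be changed only a few times. In linear MDPs with horizon $H$, it is known that $H$ deployments suffice. Without known features, existing model-free guarantees either assume reachability or use a number of deployments that grows with a dimension of the problem. We show that, with $A$ actions, $H-1$ deployments and polynomially many episodes suffice for every function class of polynomial metric entropy that contains the Bellman backups. The result needs no reachability, model class or structural parameter. For rank-$d$ MDPs with unknown features in a class $\Phi$, the leading term of the sample complexity is $\widetilde O(dAH^5(d+\log|\Phi|)/\varepsilon^2)$. With $B$ deployments the factor $A$ becomes $A^{\lceil (H-1)/B\rceil}$, and this exponent is optimal up to an additive one. Our algorithm adapts the moment matching used in hybrid RL from observations. It reweights its own past states into observation-only datasets, and certifies which of them a policy can reproduce.

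## 1 Introduction

In medicine, recommendation and robotics, approving a new policy often costs much more than running an approved one. Huang et al. (2022) formalized this cost as *deployment complexity*: the number of batches needed to learn a near-optimal policy, when each batch runs one possibly randomized policy for polynomially many episodes. For linear MDPs they proved a lower bound of $\widetilde\Omega(H)$. Their matching algorithm depends on a reachability coefficient, and they conjectured that this dependence is unavoidable. They also suggested that the framework should extend to general function approximation. Zhang et al. (2025) removed reachability for linear MDPs. To our knowledge the following question has remained open, even for low-rank MDPs with unknown features.

> *Do $O(H)$ deployments suffice for model-free RL with general function approximation, without reachability?*

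The learner must design the exploration policy for each layer from old data, with no opportunity to try it out. Old data always miss some probability mass. If that mass is treated as estimation error, the next design multiplies it by a dimension factor, and the error grows exponentially in $H$. Reachability prevents any mass from being missed. Known features let the learner recognize the poorly covered region and cut it out. We have neither.

Our starting point is a result from a different setting. Song, Bagnell and Singh (2024) show that a dataset of states alone can specify a useful roll-in policy. The dataset must be *admissible*, meaning that some policy generates it. The roll-in then only has to match it on discriminators built from the value class, and this can be done one layer at a time.

We are given no such dataset. However, every reweighting of the states from earlier deployments is a candidate for one. We turn moment matching into a one-sided *certificate* of admissibility for these candidates, and deploy a small mixture of policies that dominates all the certified ones. A certificate is allowed to discard mass, so mass that was missed never enters its tolerance.

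| | Function approximation | Deployments | Reachability |
|---|---|---|---|
| Huang et al. (2022); Qiao and Wang (2023) | Known linear features | $H$ | Required |
| Zhang et al. (2025) | Known linear features | $H$ | No |
| Modi et al. (2024) | Low rank, unknown features | $O(H)$ | Required |
| Kong et al. (2021) | Closed class, bounded eluder dimension | Grows with the eluder dimension | No |
| **This work** | **Low rank with unknown features, or any closed class** | $H-1$ | **No** |

*Table 1: Model-free algorithms with few deployments. "Closed" refers to Assumption 3.1. Our sample complexity, like that of Modi et al., is polynomial in the number of actions. The other bounds do not depend on it explicitly.*

### 1.1 Contributions

- **General function approximation.** We prove that $H-1$ deployments suffice for any closed class. The sample complexity is controlled by the metric entropy of the class, with no rank, eluder dimension or reachability parameter (Corollary 5.2).
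- **Low-rank MDPs.** With unknown features, our leading term has the same dependence on $d$, $A$, $\log|\Phi|$ and $\varepsilon$ as the coverability analysis of the fully adaptive GOLF algorithm (Corollary 5.1).
- **Every deployment budget.** The same algorithm runs with $B$ deployments at a sample cost proportional to $A^{\lceil (H-1)/B\rceil}$, up to logarithmic factors. Every algorithm needs $\Omega(A^{\lceil (H-1)/B\rceil-1})$ episodes (Proposition 5.2).

## 2 Related Work

**Deployment-efficient RL.** The closest work is that of Huang et al. (2022), Qiao and Wang (2023) and Zhang et al. (2025), all of which assume known features. For general classes, Kong et al. (2021) and Zhao et al. (2023) bound the number of policy switches by $H$ times a quantity that includes an eluder-type dimension. Their algorithms also control regret, which ours does not.

**Low-rank MDPs.** FLAMBE (Agarwal et al., 2020) plans its exploration offline, but requires a realizable class of transition models. MOFFLE (Modi et al., 2024) is model-free and proceeds layer by layer under reachability. Chen et al. (2022) and Mhammedi et al. (2023) avoid reachability with a number of adaptive rounds that grows with the dimension. GOLF needs $\widetilde O(dA(d+\log|\Phi|)\,\mathrm{poly}(H)/\varepsilon^2)$ episodes for a single reward, because rank $d$ implies coverability at most $dA$ (Xie et al., 2023).

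**Moment matching and truncation.** Layerwise matching of state distributions is due to Sun et al. (2019). Song et al. (2024) use it to replace resets, and we take from them the principle that a roll-in only needs to be correct on value-derived discriminators. Testing flow equations against a function class is also standard in off-policy evaluation (Uehara et al., 2020). Our analysis uses the recursively clipped occupancies of Huang, Chen and Jiang (2023), who work with density features. Barycentric spanners (Awerbuch and Kleinberg, 2008) were used for policy covers in that paper and by Mhammedi et al. (2023). Obtaining multiplicative guarantees from a logarithmic loss follows Foster and Krishnamurthy (2021). Our new step is to design the cover against *all* certified reweightings, so that the learner never has to locate the clipped region.

## 3 Preliminaries

An episodic MDP has a countable state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H\ge 2$, an initial law $\nu_1$ and transition kernels $P_1,\dots,P_{H-1}$. Policies may be randomized and history dependent. We write $\nu_t^\pi$ for the law of $x_t$ under $\pi$. For a function $g$ of the state, a measure $\sigma$, a function $f$ on $\mathcal X\times\mathcal A$ and a map $\pi:\mathcal X\to\mathcal A$, let
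$$P_tg(x,a)=\sum_{y}P_t(y\mid x,a)g(y),\qquad \sigma(g)=\sum_x\sigma(x)g(x),\qquad f^\pi(x)=f(x,\pi(x)).$$

A *deployment* runs one policy, which may be a mixture, for $n$ independent episodes. No rewards are observed. After the last deployment the learner receives a reward $r=(r_1,\dots,r_H)$ from a fixed finite class $\mathcal R$, with $r_t:\mathcal X\times\mathcal A\to[0,1]$. It must return a policy whose expected total reward is within $\varepsilon\in(0,H]$ of optimal.

We use the reward-free form of the assumption of Wang et al. (2020) and Kong et al. (2021).

**Assumption 3.1 (Closure).** The learner knows a class $\mathcal Q$ of functions $\mathcal X\times\mathcal A\to[0,1]$ such that $P_tg\in\mathcal Q$ for all $t$ and all $g:\mathcal X\to[0,1]$. Its sup-norm covering numbers $N(\gamma)$ are finite.

The main example is a **low-rank MDP**. Here $P_tg=\langle\phi_t^\star,\theta_{t,g}\rangle$ with $\|\theta_{t,g}\|_2\le\sqrt d$ for $g:\mathcal X\to[0,1]$. Each $\phi_t^\star$ is an unknown member of a known finite class $\Phi$ of maps from $\mathcal X\times\mathcal A$ to the unit ball of $\mathbb R^d$. The functions $\langle\phi,\theta\rangle$ with $\phi\in\Phi$ and $\|\theta\|_2\le\sqrt d$, clipped to $[0,1]$, satisfy Assumption 3.1 with
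$$N(\gamma)\le|\Phi|(1+2\sqrt d/\gamma)^d.$$
This example includes Block MDPs with a realizable decoder class.

Fix a resolution $\gamma\in(0,1)$. Take a $[0,1]$-valued $(\gamma/2)$-cover of $\mathcal Q$ and replace each member $f$ by $\min\{1,f+\gamma/2\}$. The resulting class $\mathcal F$ consists of at most $N(\gamma/2)$ strictly positive functions, and
$$\text{for all } t \text{ and } g:\mathcal X\to[0,1],\text{ some } f\in\mathcal F \text{ satisfies } P_tg\le f\le P_tg+\gamma. \tag{1}$$
We call such an $f$ a *bracket* of $P_tg$. Let $\Pi$ be the set of maps $x\mapsto\arg\max_af(x,a)$ with $f\in\mathcal F$, breaking ties in a fixed order.

## 4 Algorithm

We first describe planning from exploratory data, because it determines what the exploration has to cover. We then explain how to design that exploration offline.

### 4.1 Backward Algorithm: Fitted Q-Iteration

Suppose that each layer $t\le H-1$ has a dataset $\mathcal D_t=\{(x_t^i,a_t^i,y_t^i)\}_{i=1}^n$, where $x_t^i\sim\rho_t$, the action $a_t^i$ is uniform, and $y_t^i\sim P_t(\cdot\mid x_t^i,a_t^i)$. We estimate backups by
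$$\widehat P_tg\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^n\Big[f(x_t^i,a_t^i)-g(y_t^i)\log f(x_t^i,a_t^i)\Big]. \tag{2}$$
Given a reward $r$, we compute
$$\widehat Q_H=r_H/H,\qquad \widehat V_t=\min\{1,\max_a\widehat Q_t(\cdot,a)\},\qquad \widehat Q_t=r_t/H+\widehat P_t\widehat V_{t+1}, \tag{3}$$
and return the policy $\widehat\pi$ that is greedy for $\widehat Q$.

This succeeds if regression errors that are small under $\rho_t$ are small under every policy. We therefore use, for a threshold $\eta>0$, the discriminator class
$$\mathcal G=\big\{f^\pi: f\in\mathcal F,\ \pi\in\Pi\big\}\ \cup\ \Big\{\max_a\big(|f(\cdot,a)-f'(\cdot,a)|-\eta\big)_+: f,f'\in\mathcal F\Big\}. \tag{4}$$
The second family measures regression errors, and the first carries moments from one layer to the next. All discriminators take values in $[0,1]$, and $|\mathcal G|\le2|\mathcal F|^2$. By (1) with $g\equiv1$, the constant function $1$ belongs to $\mathcal G$.

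### 4.2 From Collected States to Observation-Only Data

A vector $w_t\in\mathbb R_{\ge0}^n$ turns the states of $\mathcal D_t$ into a weighted observation-only dataset, with moments
$$w_t(g)=\sum_iw_t^i\,g(x_t^i).$$
We accept a sequence of these datasets if each is dominated by the estimated successor of the previous one. The definition uses a weight bound $W\geq 1$ and a tolerance $\beta$.

**Definition 4.1 (Certificate).** A *certificate for layer* $h\ge2$ is a tuple $c=(\pi_{1:h-1},w_{1:h-1})$ with $\pi_t\in\Pi$, $w_t\in[0,W/n]^n$ and $w_1=(1/n,\dots,1/n)$, such that
$$w_{t+1}(g)\le w_t\big((\widehat P_tg)^{\pi_t}\big)+3\beta\qquad\text{for all } g\in\mathcal G,\ 1\le t\le h-2. \tag{5}$$
Its *forecast* for layer $h$ is $M_c(g)=w_{h-1}\big((\widehat P_{h-1}g)^{\pi_{h-1}}\big)$. We denote the set of certificates for layer $h$ by $\mathcal C_h$.

The weights need not sum to one. The set $\mathcal C_h$ depends only on $\mathcal D_1,\dots,\mathcal D_{h-1}$. It is a nonempty finite union of polytopes, one for each policy sequence.

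### 4.3 Forward Algorithm: Spanning the Certificates

Let $\lambda=1+\frac1{4H}$. Given an integer $m\geq 1$ and a number $\tau\ge0$, we look for $c_1,\dots,c_m\in\mathcal C_h$ such that
$$M_c(g)\le\lambda^2\sum_{j=1}^mM_{c_j}(g)+3m\beta+2\tau\qquad\text{for all } c\in\mathcal C_h,\ g\in\mathcal G. \tag{6}$$
If none exist, we choose them arbitrarily. The roll-in $\Psi_h$ draws $j\in[m]$ uniformly and follows the policy of $c_j$ for $h-1$ steps. We write $\psi_h$ for the resulting law of $x_h$. The roll-in $\Psi_1$ takes no steps, so $\psi_1=\nu_1$.

### 4.4 Forward-Backward Algorithm: COBRA

Each deployment collects data for $k\ge1$ consecutive layers. We call the layers $1,k+1,2k+1,\dots$ that are at most $H-1$ *checkpoints*. The main case is $k=1$. For a failure probability $\delta\in(0,1)$, set
$$W=6mA^k,\qquad \beta=40H(H+A)W\gamma,\qquad L=\log\frac{16H^2|\mathcal R||\mathcal F|^3}{\delta},\qquad n=\lceil L/\gamma\rceil. \tag{7}$$

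> **Algorithm 1: Certified Observations and Backward Regression Algorithm (COBRA)**
>
> For each checkpoint $h$, in increasing order:
>
> 1. If $h>1$, compute $\Psi_h$ from (6).
> 2. Deploy the following policy for $n$ episodes. Roll in with $\Psi_h$ or $\Psi_{\max\{h-k,1\}}$, each with probability $1/2$, and take uniform actions afterwards.
> 3. For $h\le t\le\min\{h+k-1,H-1\}$, store the layer-$t$ transitions as $\mathcal D_t$.
>
> On receiving $r\in\mathcal R$, return the policy $\widehat\pi$ from (3).

The algorithm makes $\lceil(H-1)/k\rceil$ deployments. From now on, $\rho_t$ is the law of $x_t$ in the deployment that collects $\mathcal D_t$.

## 5 Analysis

The proof has three parts. Every forecast is approximately attained by the policy of its certificate. Every policy in $\Pi^{h-1}$ has a certificate that accounts for the part of its occupancy covered by the data. Finally, a few certificates dominate all the others. We begin with the property that gives the last part. All proofs are in the appendix.

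### 5.1 Spannability

**Definition 5.1.** The MDP is *$(m,\tau)$-spannable* if the following holds. Let $t$ be any layer. Let $\Omega$ be any nonempty compact set of nonnegative measures of mass at most $2$ on a common finite subset of $\mathcal X\times\mathcal A$. Then there are $\omega_1,\dots,\omega_m\in\Omega$ such that
$$\omega(P_tg)\le\sum_{j=1}^m\omega_j(P_tg)+\tau\qquad\text{for all }\omega\in\Omega,\ g:\mathcal X\to[0,1].$$

This property comes at no extra cost in assumptions.

**Proposition 5.1.**

(a) *A low-rank MDP of rank $d$ is $(d,0)$-spannable.*

(b) *Under Assumption 3.1, for every $\tau\in(0,1]$ the MDP is $(m,\tau)$-spannable with $m=\lceil128\,\tau^{-2}\log N(\tau/8)\rceil$.*

The next result shows the price of using fewer deployments. It is a version of the combination-lock argument of Huang et al. (2022) that keeps track of the exponent.

**Proposition 5.2.** *Let $B\ge1$ and $k=\lceil(H-1)/B\rceil$. There is a family of rank-two MDPs, with $|\Phi|=A$ and a single known reward, with the following property. If an algorithm makes $B$ deployments of $n$ episodes each, and returns a $1/3$-optimal policy with probability at least $3/4$ on every member, then $Bn\ge A^{k-1}/4$.*

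### 5.2 Guarantee for the Forward Algorithm

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, that the MDP is $(m,\tau)$-spannable, and that $\beta\le1/(10H)$. Let $\kappa=24mH^2\beta+6H\tau$. With probability at least $1-\delta$, for every $t\le H-1$ and every policy $\pi$:*

(a) *$\nu_t^\pi(g)\le6mA^{k}\rho_t(g)+\kappa$ for all $g:\mathcal X\to[0,1]$;*

(b) *$\nu_t^\pi(g)\le6mA^{k-1}\rho_t(g)+\kappa$ for all $g\in\mathcal G$.*

Part (a) is a density-ratio bound for all policies after removing mass $\kappa$, although the algorithm never estimates a density. Part (b) saves a factor of $A$ on the discriminators, and it is the part used in planning.

### 5.3 Guarantee for COBRA

**Theorem 5.2.** *Suppose that Assumption 3.1 holds and that the MDP is $(m,\tau)$-spannable with $\tau\le\varepsilon/(96H^3)$. Run COBRA with*
$$\eta=\frac{\varepsilon}{8H^2},\qquad \gamma=\min\Big\{\frac{\eta^2}{66\,mA^k},\ \frac{\eta}{11520\,m^2A^kH^3(H+A)}\Big\}.$$
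*It makes $\lceil(H-1)/k\rceil$ deployments, each of*
$$n=O\Big(L\Big[\frac{mA^kH^4}{\varepsilon^2}+\frac{m^2A^kH^5(H+A)}{\varepsilon}\Big]\Big)$$
*episodes. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy for every $r\in\mathcal R$.*

Substituting the two parts of Proposition 5.1 with $k=1$ gives our main results.

**Corollary 5.1 (Unknown features).** *In a low-rank MDP, reward-free exploration is possible with $H-1$ deployments and a total of*
$$\widetilde O\Big(\Big(d+\log\frac{|\Phi||\mathcal R|}{\delta}\Big)\Big[\frac{dAH^5}{\varepsilon^2}+\frac{d^2AH^6(H+A)}{\varepsilon}\Big]\Big)$$
*episodes. Each deployment mixes at most $2d$ deterministic roll-in policies, followed by uniform actions.*

**Corollary 5.2 (Closure alone).** *Under Assumption 3.1, reward-free exploration is possible with $H-1$ deployments, each of*
$$O\Big(\frac{A(H+A)H^{17}\,L\,\log^2N\big(\varepsilon/(768H^3)\big)}{\varepsilon^5}\Big)$$
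*episodes. If $\log N(\gamma)\le D\gamma^{-p}$ for a constant $p$, this is polynomial in $D$, $A$, $H$, $1/\varepsilon$ and $\log(|\mathcal R|/\delta)$.*

**Remark 5.1 (Why errors do not compound).** The tolerance $\beta$ is the same at every layer and accounts only for sampling and discretization error. Spanning multiplies $\beta$ by $m$, but the product affects only how much mass is discarded at a later layer. It never enters a later constraint. The discarded masses therefore add up over the layers.

**Remark 5.2 (Why we span all certificates).** The correct weights for a policy are clipped density ratios. They belong to no known class, and the learner cannot identify them. The proof only needs them to be feasible in (5), because (6) then covers them along with every other feasible choice.

**Remark 5.3 (Fewer deployments).** With $k=\lceil(H-1)/B\rceil$, Theorem 5.2 uses at most $B$ deployments, and its leading term contains $A^k$. Proposition 5.2 shows that $A^{k-1}$ is necessary. In particular, with polynomially many episodes, the count $H-1$ can be improved by at most a logarithmic factor.

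## 6 Discussion

Under closure and with finitely many actions, the richness of the function class affects the size of each deployment but not the number of deployments. Several questions remain.

- Our results are statistical. Solving (6) by enumeration takes exponentially many linear programs. An oracle-efficient algorithm with the same sample complexity would be useful.
- We do not claim that the sample bounds are optimal. The exponents in Corollary 5.2 are likely far from the best possible.
- Our analysis uses uniform actions. It does not cover large action spaces with bounded eluder dimension.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS, 2022.
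- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
- D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv, 2021.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.
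- Y. Song, J. A. Bagnell, A. Singh. Hybrid reinforcement learning from offline observation alone. ICML, 2024.
- W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
- R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Z. Zhang, Y. Chen, J. Lee, S. Du, L. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. NeurIPS, 2025.
- H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv, 2023.

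## Appendix A: Proof of Spannability

**Proof of Proposition 5.1(a).** The vectors $v_\omega=\omega(\phi_t^\star)$, for $\omega\in\Omega$, form a compact subset of $\mathbb R^d$. Among them, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every $v_\omega$ is a combination of this basis with coefficients in $[-1,1]$. Pad the basis with arbitrary members to obtain $\omega_1,\dots,\omega_d$, and write $v_\omega=\sum_jb_jv_{\omega_j}$ with $|b_j|\le1$. Since $\omega_j(P_tg)\ge0$,
$$\omega(P_tg)=\langle v_\omega,\theta_{t,g}\rangle=\sum_jb_j\,\omega_j(P_tg)\le\sum_j\omega_j(P_tg).\qquad\square$$

**Proof of Proposition 5.1(b).** Let $\sigma_\omega$ be the measure on $\mathcal X$ defined by $\sigma_\omega(g)=\omega(P_tg)$. Choose $\omega_1,\omega_2,\dots\in\Omega$ successively, for as long as it is possible to have
$$\sum_x\Big(\sigma_{\omega_j}(x)-\max_{l<j}\sigma_{\omega_l}(x)\Big)_+>\tau,$$
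where an empty maximum is zero. If the process stops, the chosen measures satisfy the inequality in Definition 5.1. It remains to bound the number of steps.

After $J\ge 1$ steps, $\sum_x\max_{j\le J}\sigma_{\omega_j}(x)>J\tau$. Partition $\mathcal X$ into $X_1,\dots,X_J$ according to the maximizing index. For uniform signs $s\in\{\pm1\}^J$, let $g_s=\sum_j\frac{1+s_j}{2}\mathbf 1_{X_j}$. Then
$$\mathbb E_s\sum_js_j\,\omega_j(P_tg_s)=\frac12\sum_j\sigma_{\omega_j}(X_j)>\frac{J\tau}{2}.$$
Each $P_tg_s$ lies in $\mathcal Q$. Replacing it by the nearest member of a $[0,1]$-valued $(\tau/8)$-cover changes the sum by at most $J\tau/4$.

Massart's lemma states that $\mathbb E_s\max_{v\in U}\langle s,v\rangle\le\max_{v\in U}\|v\|_2\sqrt{2\log|U|}$ for finite $U\subset\mathbb R^J$. The vectors $(\omega_j(f))_{j\le J}$ have norm at most $2\sqrt J$, so
$$\frac{J\tau}{4}<2\sqrt{2J\log N(\tau/8)}.$$
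Hence $J<128\tau^{-2}\log N(\tau/8)$. Padding the list to length $m$ completes the proof. $\square$

## Appendix B: Proof of Deployment Hardness

**Proof of Proposition 5.2.** There are two states, good and bad, and the initial state is good. At step $t$, a secret action $a_t^\star$ keeps the good state good. Every other transition leads to the bad state. The only reward is $1$, for being in the good state at layer $H$.

For $b\in\mathcal A$, let $\phi_b(x,a)=(1,0)$ if $x$ is good and $a=b$, and let $\phi_b(x,a)=(0,1)$ otherwise. The MDP has rank two with features in $\Phi=\{\phi_b:b\in\mathcal A\}$.

The claim is trivial for $k=1$. Otherwise let $j=k-1\ge1$, and note that $Bj\le H-2$. Draw the secret actions independently and uniformly. Consider a modified experiment in which, during deployment $b$, step $bj$ always leads to the bad state.

In the modified experiment, the policy of deployment $b$ is independent of the secret actions after step $(b-1)j$. Each of its episodes therefore plays all of $a_1^\star,\dots,a_{bj}^\star$ with probability at most $A^{-j}$. The real and modified experiments can be coupled to agree unless this happens in some episode.

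The output of the modified experiment is independent of $a_{H-1}^\star$, given the other secret actions. For a fixed policy, the values under the $A$ choices of $a_{H-1}^\star$ sum to at most one. At most one of them can reach $2/3$. Thus
$$\frac34\le\frac1A+BnA^{-j},$$
which gives $Bn\ge A^{k-1}/4$. $\square$

## Appendix C: Proof of COBRA

Let $\alpha=1/(4H)$, so that $\lambda=1+\alpha$ and $\lambda^{4H}<3$. Note that $\gamma\le\beta$ and $L/n\le\gamma$. For $u,v\ge0$, write
$$u\approx v\quad\text{if}\quad u\le\lambda v+\beta\ \text{ and }\ v\le\lambda u+\beta.$$

For a sequence $\pi$ of maps in $\Pi$, define the clipped occupancies by $\tilde\nu_1^\pi=\bar\nu_1^\pi=\nu_1$ and, for $t+1\le H-1$,
$$\tilde\nu_{t+1}^\pi(y)=\sum_x\bar\nu_t^\pi(x)P_t(y\mid x,\pi_t(x)),\qquad \bar\nu_{t+1}^\pi=\min\{\tilde\nu_{t+1}^\pi,\,W\rho_{t+1}\}.$$
Then $\bar\nu_t^\pi\le\tilde\nu_t^\pi\le\nu_t^\pi$. Let $u_t^\pi\in[0,W/n]^n$ be the weight vector with entries $\bar\nu_t^\pi(x_t^i)/(n\rho_t(x_t^i))$. Since $\rho_1=\nu_1$, the vector $u_1^\pi$ is uniform. These objects appear only in the analysis.

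### C.1 Concentration

When analyzing layer $t$, we condition on all deployments before the one that collects $\mathcal D_t$. This fixes $\rho_1,\dots,\rho_t$ and hence $\bar\nu_t^\pi$, and it makes the triples in $\mathcal D_t$ i.i.d.

Let $\mathcal V$ consist of the functions $\min\{1,\max_a(r_s(\cdot,a)/H+f(\cdot,a))\}$ with $r\in\mathcal R$, $s\le H$ and $f\in\mathcal F\cup\{0\}$. It contains every $\widehat V_s$ that (3) can produce, and $|\mathcal G\cup\mathcal V|\le4H|\mathcal R||\mathcal F|^2$.

**Lemma C.1 (Regression).** *With probability at least $1-\delta/2$, for all $t\le H-1$ and $g\in\mathcal G\cup\mathcal V$, the function $\Delta=\big(\sqrt{\widehat P_tg}-\sqrt{P_tg}\big)^2$ satisfies*
$$\frac1n\sum_{i}\sum_a\Delta(x_t^i,a)\le5A\gamma\qquad\text{and}\qquad\mathbb E_{x\sim\rho_t}\sum_a\Delta(x,a)\le5A\gamma. \tag{8}$$
*On this event, for all such $t$ and $g$, all $w\in[0,W/n]^n$ and all $\pi:\mathcal X\to\mathcal A$,*
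$$w\big((\widehat P_tg)^\pi\big)\approx w\big((P_tg)^\pi\big). \tag{9}$$

**Proof.** Fix $t$, $g$ and $f\in\mathcal F$. Write $p=P_tg$ and $\Delta_f=(\sqrt f-\sqrt p)^2$. Let $p_i,f_i$ be the values of $p,f$ at $(x_t^i,a_t^i)$, and set
$$Z_i(f)=\tfrac12(p_i-f_i)+\tfrac12g(y_t^i)\log(f_i/p_i).$$
If $p_i=0$, then $g(y_t^i)=0$ almost surely, and the last term is read as zero.

A random variable $Y\in[0,1]$ with mean $\mu$ satisfies, by convexity,
$$\mathbb Ee^{sY}\le\exp\big(\mu(e^s-1)\big)\qquad\text{for all } s\in\mathbb R. \tag{10}$$
Taking $s=\frac12\log(f_i/p_i)$ and using $\Delta_f\le1$ gives
$$\mathbb E\big[e^{Z_i(f)}\mid x_t^i,a_t^i\big]\le e^{-\Delta_f(x_t^i,a_t^i)/2}\le1-\tfrac13\Delta_f(x_t^i,a_t^i).$$
This also holds when $p_i=0$.

Average this bound either over the uniform action alone, or over both the state and the action, and apply Markov's inequality. Each of the following then fails with probability at most $e^{-L}$:
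$$\sum_iZ_i(f)+\frac1{3A}\sum_i\sum_a\Delta_f(x_t^i,a)\le L,\qquad \sum_iZ_i(f)+\frac n{3A}\,\mathbb E_{\rho_t}\sum_a\Delta_f(x,a)\le L.$$
A union bound over $t$, $g$ and $f$ gives failure probability at most $8H^2|\mathcal R||\mathcal F|^3e^{-L}=\delta/2$.

By (2), the function $\widehat P_tg$ maximizes $\sum_iZ_i(f)$ over $\mathcal F$. A bracket $f$ of $p$ has $Z_i(f)\ge-\gamma/2$ for every $i$. Hence both quantities in (8) are at most $3A(L/n+\gamma/2)\le5A\gamma$.

For (9), note that all $u,v\ge0$ satisfy $u\le(1+\alpha)v+\frac2\alpha(\sqrt u-\sqrt v)^2$. Apply this in both directions at each $(x_t^i,\pi(x_t^i))$, and sum with the weights $w^i\le W/n$. The additive term is at most $8H\cdot W\cdot5A\gamma\le\beta$. $\square$

**Lemma C.2 (Sampling).** *With probability at least $1-\delta/2$, for all $t\le H-1$, $\pi\in\Pi^t$ and $g\in\mathcal G$,*
$$u_t^\pi(g)\approx\bar\nu_t^\pi(g)\qquad\text{and}\qquad u_t^\pi\big((P_tg)^{\pi_t}\big)\approx\bar\nu_t^\pi\big((P_tg)^{\pi_t}\big). \tag{11}$$

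**Proof.** Each left side is an average $\bar U$ of $n$ i.i.d. variables in $[0,W]$, and the right side is their mean $\mu$. Apply (10) to these variables divided by $W$, with $s=\pm\alpha$. We have $e^\alpha-1\le\alpha\lambda$ and $1-e^{-\alpha}\ge\alpha/\lambda$. By Markov's inequality, each of
$$\bar U\le\lambda\mu+\frac{WHL}{\alpha n},\qquad \mu\le\lambda\bar U+\frac{\lambda WHL}{\alpha n}$$
fails with probability at most $e^{-HL}$. Both additive terms are at most $8H^2W\gamma\le\beta$. The total failure probability is at most $8H|\mathcal F|^{H+1}e^{-HL}\le\delta/2$. $\square$

For the rest of the appendix we work on the events of both lemmas, under the hypotheses of Theorem 5.1.

### C.2 Proof of Theorem 5.1

We first show that a certificate cannot substantially overstate what its policy reaches.

**Lemma C.3 (Soundness).** *Let $h\ge2$ be a checkpoint, and let $c=(\pi,w)\in\mathcal C_h$. Then $w_{h-1}(1)\le2$, and for all $g\in\mathcal G$,*
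$$M_c(g)\le\lambda^h\big(\nu_h^\pi(g)+5H\beta\big).$$

**Proof.** We prove by induction on $t\le h-1$ that
$$w_t(g)\le\lambda^t\big(\nu_t^\pi(g)+5t\beta\big)\qquad\text{for all } g\in\mathcal G. \tag{12}$$
For $t=1$, this follows from (11).

Assume (12) at layer $t$. Fix $g\in\mathcal G$ and let $f$ be a bracket of $P_tg$. Then $f^{\pi_t}\in\mathcal G$ and $\nu_t^\pi(f^{\pi_t})\le\nu_{t+1}^\pi(g)+\gamma$. By (9), the nonnegativity of $w_t$, and (12),
$$w_t\big((\widehat P_tg)^{\pi_t}\big)\le\lambda w_t(f^{\pi_t})+\beta\le\lambda^{t+1}\big(\nu_{t+1}^\pi(g)+(5t+2)\beta\big).$$
For $t\le h-2$, combining this with (5) gives (12) at layer $t+1$. For $t=h-1$, it gives the bound on $M_c$.

Finally, (12) with $g\equiv1$ yields $w_{h-1}(1)\le e^{1/4}(1+5H\beta)\le2$. $\square$

Conversely, the covered part of each policy has a certificate.

**Lemma C.4 (Completeness).** *Let $h\ge2$ be a checkpoint. For every $\pi\in\Pi^{h-1}$ there is $c\in\mathcal C_h$ such that, for all $g\in\mathcal G$,*
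$$\tilde\nu_h^\pi(g)\le\lambda^{3h-4}M_c(g)+3\beta.$$

**Proof.** For $t\le h-1$, we have $\tilde\nu_{t+1}^\pi(g)=\bar\nu_t^\pi((P_tg)^{\pi_t})$. By (11) and (9),
$$\tilde\nu_{t+1}^\pi(g)\le\lambda^2u_t^\pi\big((\widehat P_tg)^{\pi_t}\big)+(\lambda+1)\beta. \tag{13}$$
For $t\le h-2$, another use of (11), together with $\bar\nu_{t+1}^\pi\le\tilde\nu_{t+1}^\pi$, gives
$$u_{t+1}^\pi(g)\le\lambda\tilde\nu_{t+1}^\pi(g)+\beta\le\lambda^3\Big(u_t^\pi\big((\widehat P_tg)^{\pi_t}\big)+3\beta\Big).$$
Hence the weights $w_t=\lambda^{-3(t-1)}u_t^\pi$ satisfy (5), and $c=(\pi,w)$ belongs to $\mathcal C_h$. The stated inequality follows from (13) at $t=h-1$. $\square$

**Lemma C.5 (Domination).** *For every checkpoint $h$, every $\pi\in\Pi^{h-1}$ and every $g\in\mathcal G$,*
$$\tilde\nu_h^\pi(g)\le3m\,\psi_h(g)+21mH\beta+6\tau.$$

**Proof.** For $h=1$, we have $\tilde\nu_1^\pi=\psi_1$. Let $h\ge2$. We first check that (6) is feasible.

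To each $c=(\pi',w)\in\mathcal C_h$, associate the measure $\omega_c$ that puts weight $w_{h-1}^i$ on $(x_{h-1}^i,\pi'_{h-1}(x_{h-1}^i))$. These measures form a compact set, and by Lemma C.3 they have mass at most $2$. Let $c_1,\dots,c_m$ be given by spannability. Using (9) twice,
$$M_c(g)\le\lambda\,\omega_c(P_{h-1}g)+\beta\le\lambda\sum_j\omega_{c_j}(P_{h-1}g)+\lambda\tau+\beta\le\lambda^2\sum_jM_{c_j}(g)+(\lambda m+1)\beta+\lambda\tau.$$
This implies (6), so the certificates chosen by the algorithm also satisfy (6).

Now apply Lemma C.4, then (6), then Lemma C.3 to each chosen certificate:
$$\tilde\nu_h^\pi(g)\le\lambda^{4h-2}\,m\big(\psi_h(g)+5H\beta\big)+\lambda^{3h-4}(3m\beta+2\tau)+3\beta.$$
Both powers of $\lambda$ are less than $3$. The additive terms are therefore at most $15mH\beta+12m\beta+6\tau\le21mH\beta+6\tau$. $\square$

**Proof of Theorem 5.1.** The case $t=1$ is immediate because $\rho_1=\nu_1$. Let $2\le t\le H-1$, and set $\xi=23mH\beta+6\tau$. We first treat $\pi\in\Pi^{t-1}$.

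*Step 1: From discriminators to all functions.* Let $b$ be the largest checkpoint smaller than $t$, so that $1\le t-b\le k$. Fix any $g:\mathcal X\to[0,1]$, and let
$$q(x)=\mathbb E^\pi[g(x_t)\mid x_b=x].$$
This function has the form $(P_bg')^{\pi_b}$ for some $g':\mathcal X\to[0,1]$. By (1), some $\tilde q\in\mathcal G$ satisfies $q\le\tilde q\le q+\gamma$. Clipping only removes mass, so $\tilde\nu_t^\pi(g)\le\tilde\nu_b^\pi(q)$.

With probability at least $1/2$, the deployment that collects $\mathcal D_t$ follows $\Psi_b$ and then acts uniformly. A uniform action agrees with $\pi$ with probability $1/A$ at each step. Hence $\psi_b(q)\le2A^{t-b}\rho_t(g)$. Applying Lemma C.5 to $\tilde q$, and using $3m\gamma\le2mH\beta$, we obtain
$$\tilde\nu_t^\pi(g)\le6mA^{t-b}\rho_t(g)+\xi. \tag{14}$$

*Step 2: The clipped mass adds up.* Let $E=\{x:\tilde\nu_t^\pi(x)>W\rho_t(x)\}$. The mass clipped at layer $t$ equals $\tilde\nu_t^\pi(E)-W\rho_t(E)$. By (14) with $g=\mathbf 1_E$, it is at most $\xi$. The same holds at every earlier layer, and transitions preserve mass. The nonnegative measure $\nu_t^\pi-\tilde\nu_t^\pi$ therefore has mass at most $(t-2)\xi$. With (14), this gives
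$$\nu_t^\pi(g)\le6mA^{t-b}\rho_t(g)+(t-1)\xi. \tag{15}$$

If $t$ is not a checkpoint, then $t-b\le k-1$. If $t$ is a checkpoint, then $\psi_t\le2\rho_t$, and Lemma C.5 gives, for $g\in\mathcal G$,
$$\nu_t^\pi(g)\le6m\rho_t(g)+(t-1)\xi. \tag{16}$$
Thus (a) and (b) hold for $\pi\in\Pi^{t-1}$ with additive term $(t-1)\xi$.

*Step 3: Arbitrary policies.* Given $g$, define $U_t=g$ and $U_s=\max_aP_sU_{s+1}(\cdot,a)$ for $s<t$. The supremum of $\nu_t^\pi(g)$ over all policies equals $\nu_1(U_1)$.

Let $\pi'_s\in\Pi$ be greedy for a bracket of $P_sU_{s+1}$. Then $(P_sU_{s+1})^{\pi'_s}\ge U_s-\gamma$, so
$$\nu_t^{\pi'}(g)\ge\nu_1(U_1)-(t-1)\gamma.$$
Apply (15) or (16) to $\pi'$. The total additive term is at most $H(\xi+\gamma)\le\kappa$. $\square$

### C.3 Proof of Theorem 5.2

By (7) and the choice of $\gamma$,
$$24mH^2\beta=5760\,m^2A^kH^3(H+A)\gamma\le\eta/2.$$
Also $6H\tau\le\eta/2$. Hence $\kappa\le\eta$ and $\beta\le1/(10H)$, so the conclusions of Theorem 5.1 hold on the events of Lemmas C.1 and C.2.

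Fix $r\in\mathcal R$. For $t\le H-1$, let
$$e_t(x)=\max_a\big|\widehat P_t\widehat V_{t+1}-P_t\widehat V_{t+1}\big|(x,a).$$
Write $\hat f=\widehat P_t\widehat V_{t+1}$, let $f$ be a bracket of $P_t\widehat V_{t+1}$, and define
$$g_t=\max_a\big(|\hat f-f|(\cdot,a)-\eta\big)_+\in\mathcal G.$$
Then $e_t\le\eta+\gamma+g_t$.

With $\Delta$ as in Lemma C.1 for the target $\widehat V_{t+1}\in\mathcal V$, we have $(\hat f-f)^2\le8\Delta+2\gamma^2$. Since $(z-\eta)_+\le z^2/(4\eta)$, the second bound in (8) gives
$$\rho_t(g_t)\le\frac{40A\gamma+2A\gamma^2}{4\eta}\le\frac{11A\gamma}{\eta}.$$
By Theorem 5.1(b), every policy $\pi$ satisfies
$$\nu_t^\pi(e_t)\le\eta+\gamma+\frac{66\,mA^k\gamma}{\eta}+\kappa\le4\eta. \tag{17}$$

Let $V^\star$ and $V^{\widehat\pi}$ be the value functions for the normalized reward $r/H$, and let $\pi^\star$ be a deterministic optimal policy. At layer $H$, both value functions equal $\widehat V_H$. Since $V_t^\star\le1$, the definitions in (3) give, for $t\le H-1$,
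$$(V_t^\star-\widehat V_t)_+\le e_t+\big(P_t(V_{t+1}^\star-\widehat V_{t+1})_+\big)^{\pi_t^\star},$$
$$\widehat V_t-V_t^{\widehat\pi}\le e_t+\big(P_t(\widehat V_{t+1}-V_{t+1}^{\widehat\pi})\big)^{\widehat\pi_t}.$$
Unroll both inequalities and multiply by $H$ to undo the normalization. By (17), the suboptimality of $\widehat\pi$ is at most
$$H\sum_{t=1}^{H-1}\Big(\nu_t^{\pi^\star}(e_t)+\nu_t^{\widehat\pi}(e_t)\Big)\le8H^2\eta=\varepsilon.$$
This holds for all $r\in\mathcal R$ on one event of probability at least $1-\delta$. The bound on $n$ follows from $n=\lceil L/\gamma\rceil$. $\square$

**Proof of the corollaries.** For Corollary 5.1, take $m=d$, $\tau=0$ and $k=1$. Then $L=O\big(d\log(1+d/\gamma)+\log(H|\Phi||\mathcal R|/\delta)\big)$, and the total number of episodes is $(H-1)n$.

For Corollary 5.2, take $k=1$, $\tau=\varepsilon/(96H^3)$ and $m$ from Proposition 5.1(b). The class $\mathcal Q$ contains the constants $0$ and $1$, so $N(\tau/8)\ge2$ and $m\ge1/\varepsilon$. The second term in the bound on $n$ therefore dominates. Substituting $m=O\big(H^6\varepsilon^{-2}\log N(\tau/8)\big)$ gives the stated bound. If $\log N(\gamma)\le D\gamma^{-p}$, then $m$, $1/\gamma$ and $L$ are all polynomial in the stated parameters. $\square$
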